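\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The Minimax Regret of Personalized Dynamic Pricing\\ at Every Inventory Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm with $I$ units of a product quotes personalized prices to $M$ observable consumer types. Each type has market size $n$ and an unknown nonparametric demand function that vanishes at a known, common choke price. Chen and Gallego obtained relative regret $O((\log n)^{2+\delta}n^{-1/2})$ for fixed $M$ and $I$ proportional to $n$. We determine the minimax regret up to a constant factor for all $M\ge2$, $n$ and $I$. It is $\min\{\rho,\sqrt{\rho/n}\}$, where $\rho=\min\{1,I/(Mn)\}$. Thus no logarithm is needed, the constant does not depend on the number of types, and the regret falls below the order $n^{-1/2}$ when inventory is scarce. The algorithm extends to an arbitrary network of resources, a case that Chen and Gallego left open, with no condition on rank, degeneracy or capacities.
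\end{abstract}

\section{Introduction}
Sellers of seats, rooms and seasonal goods can often tell which segment a consumer belongs to long before they know how that segment responds to price. They must learn the responses from sales, and the sales draw down a stock that cannot be replaced. The stock may be large or small relative to the market, and the segmentation may be coarse or fine. A useful performance guarantee should say how both choices affect the cost of learning.

\citet{CG} formulated this problem with $M$ consumer types and one resource. Their main theorem bounds the fraction of the fluid revenue that is lost by $C(\log n)^{2+\delta}n^{-1/2}$ when demand and inventory are both multiplied by $n$. The dependence of $C$ on $M$ and on the ratio of inventory to demand is not specified. The lower bound they compare with concerns a single type.

In this paper we let the number of types, the market size and the inventory vary freely, and we find the order of the minimax regret as a function of all three.

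\subsection{Contributions and Insights}
Let $I$ be the inventory and $\rho=\min\{1,I/(Mn)\}$. Theorem~\ref{thm:main} states that for all $M\ge2$, $n>0$ and integers $I\ge1$, the minimax relative regret is of order
\[
\min\{\rho,\sqrt{\rho/n}\}.
\]
The constants depend only on the regularity of a single demand curve. Under proportional scaling, the theorem removes the factor $(\log n)^{2+\delta}$ from the bound of \citet{CG}, makes the constant independent of $M$, and dispenses with their prior intervals for the primal and dual solutions. Under other scalings it gives new rates. For example, with $M$ fixed and $I\asymp n^a$, $0\le a\le1$, the minimax regret is of order $n^{a/2-1}$.

Theorem~\ref{thm:network} treats any number of resources. It bounds the lost revenue by $C\sum_m(1+\sqrt n\,(x_m^*)^{3/2})$, where $x_m^*$ is the fluid sales rate of type $m$. Theorem~\ref{thm:jump} shows that the rate $n^{-1/2}$, free of logarithms and of $M$, also holds for demand that does not vanish at the highest price, such as exponential demand.

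The analysis has two implications.
\begin{itemize}
\item Scarcity makes learning cheaper. A type that receives little stock is served near the choke price. The firm then has to learn only a small markdown, and it can do so with a small \emph{relative} error.
\item Knowing the shadow price does not improve the rate. All instances in our lower bound have the same dual solution. What is hard to learn is how to divide the stock among the types.
\end{itemize}

\subsection{Literature Review}
Nonparametric pricing of a finite stock for one type was studied by \citet{BZ09}. \citet{WDY} reached the rate $n^{-1/2}$ up to logarithms, and \citet{LJS} removed the logarithms. For several products without inventory, \citet{HLL} obtained square-root regret without logarithms. Bounds in terms of the supply appear in \citet{BDKS}, who lose $O((I\log n)^{2/3})$ in revenue for one type with regular demand. Their class of demand functions is larger than ours.

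The network problem goes back to \citet{BZ12}. For $M$ products and $n$ periods, the revenue loss under smoothness and strong concavity has been reduced to $\tilde O(M^{3.5}\sqrt n)$ by \citet{MW25}, to $\tilde O(M^{3.25}\sqrt n)$ by \citet{MW24}, and to $\tilde O(M^{2.25}\sqrt n)$ by \citet{CCWZ}, in some cases with additional lower-order terms. These papers take capacities proportional to $n$, and \citet{MW24} require a consumption matrix of full row rank. They work in discrete time and allow cross-price effects, which the personalized model does not have. For that model our loss is $O(M\sqrt n\,\rho^{3/2})$, and we prove a matching lower bound whenever $n\rho\ge1$.

Several of our tools come from earlier work. Taking gradient steps in the demand rates while searching for the corresponding prices is the approach of \citet{CS}. Inexact gradient steps of fixed size over geometrically growing phases are used by \citet{CCWZ}. Our price search is the recursion of \citet{RM}, and our clearance rule is a conservative form of re-solving for the run-out rate \citep[see][]{Jasin}. The lower bound combines the uninformative price of \citet{BR} with Assouad's method \citep[see][]{Tsy}. What we add is a selling routine that disposes of a quota exactly and whose errors shrink with the sales rate, together with hard instances at every inventory level.

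\section{Problem Formulation}
The season is $[0,1]$, and the firm starts with $I\ge1$ units, where $I$ is an integer. When type $m\in\{1,\dots,M\}$ is quoted the price $p\in[0,p_\infty]$, its purchases arrive with Poisson intensity $nd_m(p)$. The choke price $p_\infty$ stops all purchases and must be quoted once the stock is gone. The system of \citet{CG} with horizon $T$ and inventory $nc$ corresponds to market size $nT$ and $I=nc$.

\subsection{The Full-information Benchmark}
We use Assumption~1 of \citet{CG}, with the choke property written out.

\begin{assumption}\label{asp}
For every $m$:
\begin{enumerate}
\item $d_m:[0,p_\infty]\to[0,M_1]$ is strictly decreasing, and $d_m(p_\infty)=0$.
\item $d_m$ and $d_m^{-1}$ are $M_2$-Lipschitz.
\item $r_m(x)=xd_m^{-1}(x)$ is twice differentiable, with $0<M_3\le-r_m''\le M_4$.
\end{enumerate}
\end{assumption}

The letter $C$ denotes constants that depend only on $p_\infty,M_1,\dots,M_4$ and may change from line to line. The fluid benchmark is
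\begin{equation}\label{eq:fluid}
J^D=\max\Big\{n\sum_m r_m(x_m):\ x\in\X,\ x_m\le d_m(0)\ \forall m\Big\},\qquad
\X=\Big\{x\in\mathbb R_+^M:\ n\sum_mx_m\le I\Big\}.
\end{equation}
It bounds the expected revenue of every policy, by Jensen's inequality \citep{GvR}. We write $x^*$ for the maximizer.

\subsubsection*{Markdown Formulation}
We control the markdown $q=p_\infty-p$ and allow it to be any nonnegative number. For $q>p_\infty$, the firm quotes the price $0$ and also writes off units at the jumps of an auxiliary process of intensity $n(q-p_\infty)/M_2$. Units then \emph{leave}, by sale or write-off, with intensity $nD_m(q)$, where
\[
D_m(q)=\begin{cases}d_m(p_\infty-q),&q\le p_\infty,\\ d_m(0)+(q-p_\infty)/M_2,&q>p_\infty.\end{cases}
\]
A unit that leaves at markdown $q$ incurs the \emph{charge} $\chi(q)=q$. In every case it earns at least $p_\infty-\chi(q)$. We keep the symbol $\chi$ because Section~\ref{sec:jump} uses a different charge. Put
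\[
\varphi_m=D_m^{-1},\qquad h_m(y)=y\,\chi(\varphi_m(y)).
\]
Thus $h_m(y)=p_\infty y-r_m(y)$ for $y\le d_m(0)$. The function $h_m$ may have a kink, and $h_m'$ denotes its right derivative.

\begin{proposition}\label{prop:structure}
Let $\kappa=M_2$, $\mu=\min\{M_3,2M_2\}$ and $\Lambda=\max\{M_4,2M_2\}+M_2^2M_4$. Under Assumption~\ref{asp}:
\begin{enumerate}
\item $D_m(0)=0$, and all difference quotients of $D_m$ lie in $[1/\kappa,\kappa]$.
\item For each $y\ge0$ there is $a_m(y)\in[\mu,\Lambda]$ with $h_m'(y)-h_m'(x_m^*)=a_m(y)(y-x_m^*)$.
\item $J^D=n\sum_m(p_\infty x_m^*-h_m(x_m^*))$. The vector $z$ with entries $z_m=p_\infty-h_m'(x_m^*)$ satisfies $\langle z,x-x^*\rangle\le0$ for all $x\in\X$.
\item With $\rho=\min\{1,I/(Mn)\}$, we have $x_m^*\le C\rho$ and $J^D\ge Mn\rho/C$.
\end{enumerate}
\end{proposition}

\subsection{The Learning Policy and the Target Regret}
The firm knows $M$, $n$, $I$ and the constants in Assumption~\ref{asp}. A policy $\pi$ chooses prices predictably from past sales and its own randomness. Its expected revenue is $J^\pi$. As in \citet{CG}, its regret is
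\[
R^\pi=1-J^\pi/J^D.
\]
Our target is $R^\pi\le C\min\{\rho,\sqrt{\rho/n}\}$. By Proposition~\ref{prop:structure}, it suffices to bound $J^D-J^\pi$ by a multiple of
\[
\Psi=M\min\{n\rho^2,\ \sqrt n\,\rho^{3/2}\}.
\]

\section{The Markdown Learning Algorithm}
In this section and in the proofs of the upper bounds, we multiply time by $n$. The season then has length $n$, and units leave at rate $D_m(q)$.

\subsection{The Intuition}
Suppose a type is to buy at rate $x$ during a period of length $\nu$, so that it receives $\beta=\nu x$ units. The right markdown is of order $x$, and the total charge is of order $x\beta$. From $\beta$ sales one can hope to get this charge right to a relative error of $\beta^{-1/2}$. The resulting loss is $x\sqrt\beta=\sqrt\nu\,x^{3/2}$, which is the form of our target.

The obstacle is unsold stock. A fixed price leaves about $\sqrt\beta$ units, and each of them costs $p_\infty$ rather than $x$. We therefore reserve a fraction $\beta^{-1/2}$ of the period for a clearance that removes \emph{every} remaining unit. Its expected charge is again of order $x\sqrt\beta$.

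Selling part of the quota slightly faster and part slightly slower reveals the slope $h_m'(x)$. A projected gradient step then moves stock toward the types with the smallest slopes.

\subsection{Description of the Algorithm}
We first describe three routines for a single type and omit the index $m$.

\paragraph{Clearance.} When $j$ units and time $u$ remain, use the markdown $2\kappa j/u$. Stop when $j=0$.

\paragraph{Search.} The inputs are a scale $x>0$, a target $y\in[x/2,3x/2]$ and an integer $N\ge1$. The search lasts $N$ slots, each of length $1/x$, and starts from $q_1=0$. In slot $i$, use the markdown $q_i$, count the number $Y_i$ of units that leave, and set
\[
q_{i+1}=\Pi_{[0,2\kappa x]}\Big(q_i-\frac{\kappa}{i}(xY_i-y)\Big).
\]
Here $\Pi$ is Euclidean projection. The output is $q_{N+1}$.

\paragraph{Sell$(\nu,x,b)$.} The inputs are a duration $\nu$, a rate $x\ge0$ and an integer quota $b\ge0$ with $|b-\beta|<1$, where $\beta=\nu x$. The type is closed for the rest of the period as soon as $b$ units have left. The output is a slope estimate $\hat g$.

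If $\beta<16$, run the clearance for the whole period and return $\hat g=0$. Otherwise put
\[
N=\lfloor(\beta-\sqrt\beta)/3\rfloor,\qquad \delta=\beta^{-1/4},\qquad y^\pm=(1\pm\delta)x.
\]
Run three searches of $N$ slots at scale $x$, with targets $y^-$, $y^+$ and $x$, in this order. Then clear what remains of the quota in the remaining time. If the quota is exhausted during the first two searches, return $\hat g=0$. Otherwise let $\hat q^-$ and $\hat q^+$ be their outputs and return
\[
\hat g=\frac{y^+\chi(\hat q^+)-y^-\chi(\hat q^-)}{2\delta x}.
\]

Algorithm~\ref{alg} calls this routine in phases of lengths $\nu_1,\dots,\nu_K$. When $n\rho<1$, there are too few sales to tell the types apart, and it pools them. The \emph{pooled clearance} gives all types the markdown $2\kappa j/(Mu)$ when $j$ units and time $u$ remain.

\begin{algorithm}[ht]
\caption{The Markdown Learning Algorithm}\label{alg}
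\begin{algorithmic}[1]
\State If $n\rho<1$, run the pooled clearance on the $I$ units for the whole season and stop. \label{step:pool}
\State $x^{(1)}\gets\Pi_\X(p_\infty\mathbf 1/\Lambda)$ and $S\gets0$
\For{$k=1,\dots,K$}
\For{$m=1,\dots,M$}
\State $b_m^{(k)}\gets\lceil S+\nu_kx_m^{(k)}\rceil-\lceil S\rceil$, and then $S\gets S+\nu_kx_m^{(k)}$ \label{step:round}
\EndFor
\State Run Sell$(\nu_k,x_m^{(k)},b_m^{(k)})$ for all types in parallel, obtaining $\hat g^{(k)}\in\mathbb R^M$
\State $x^{(k+1)}\gets\Pi_\X\big(x^{(k)}+(p_\infty\mathbf 1-\hat g^{(k)})/\Lambda\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Choice of Parameters}
Let $\theta=\mu/\Lambda$, $\gamma=1+\theta/4$ and $\nu_0=1/\rho$. Phases are used only when $\nu_0\le n$. Let $K$ be the largest integer with $\nu_0\sum_{i=0}^{K-1}\gamma^i\le n$, and set
\[
\nu_k=\frac{n\gamma^{k-1}}{\sum_{i=0}^{K-1}\gamma^i},\qquad k=1,\dots,K.
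\]
For any $\nu_0\in(0,n]$, this construction gives
\begin{equation}\label{eq:phases}
\sum_{k=1}^K\nu_k=n,\qquad \nu_0\le\nu_1\le3\nu_0,\qquad
\sum_{k=1}^K\sqrt{\nu_k}\le C\sqrt n,\qquad \sum_{k=1}^K\frac1{\nu_k}\le\frac C{\nu_0}.
\end{equation}

\section{Analysis}
All proofs are in Appendix~\ref{app:proofs}. Lemmas~\ref{lem:clear}--\ref{lem:step} and Proposition~\ref{prop:master} use only parts 1--3 of Proposition~\ref{prop:structure} and two further facts. The set $\X\subset\mathbb R_+^M$ is closed and convex, and $\chi$ is nondecreasing and $1$-Lipschitz with $\chi(0)=0$. Their constants depend only on $\kappa$, $\mu$ and $\Lambda$.

We begin with the two basic routines.

\begin{lemma}\label{lem:clear}
A clearance that starts with $j_0$ units and time $u_0$ removes all the units almost surely. Its expected charge is at most $4\kappa j_0^2/u_0$. For the pooled clearance the bound is $4\kappa j_0^2/(Mu_0)$.
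\end{lemma}

\begin{lemma}\label{lem:search}
A search that is not interrupted by a quota satisfies
\begin{gather*}
\E(q_i-\varphi(y))^2\le \frac{Cx^2}{i}\quad(1\le i\le N+1),\qquad
\E\Big(\sum_{i=1}^NY_i-\frac{Ny}{x}\Big)^2\le CN,\\
\E\sum_{i=1}^N\chi(q_i)Y_i\le\frac Nx\,h(y)+Cx\sqrt N.
\end{gather*}
\end{lemma}

To describe a whole phase, define
\[
U_m(y)=h_m(x_m^*)+h_m'(x_m^*)(y-x_m^*)+\frac\Lambda2(y-x_m^*)^2.
\]
Integrating part 2 of Proposition~\ref{prop:structure} gives $0\le h_m\le U_m$ on $[0,\infty)$. The next lemma bounds the excess charge and the error in the slope by the same quantity.

\begin{lemma}\label{lem:sell}
Let $e(\nu,x)=\sqrt\nu\,x^{3/2}+1/\nu$. Under Sell$(\nu,x,b)$, exactly $b$ units leave almost surely, and the expected charge is at most $\nu U(x)+Ce(\nu,x)$. Moreover,
\[
\hat g=h'(x^*)+a(x-x^*)+\xi,\qquad\text{with } a\in[\mu,\Lambda]\text{ and }\nu\,\E\xi^2\le Ce(\nu,x).
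\]
\end{lemma}

We measure the quality of the plan $x^{(k)}$ by
\[
V_k=\|x^{(k)}-x^*\|^2+\frac2\Lambda\langle z,x^*-x^{(k)}\rangle.
\]
Both terms are nonnegative. Let $\xi^{(k)}$ be the vector of the errors $\xi$ in phase $k$.

\begin{lemma}\label{lem:step}
$V_1\le\|x^*\|^2$, and $V_{k+1}\le(1-\theta)V_k+\|\xi^{(k)}\|^2/(\theta\Lambda^2)$.
\end{lemma}

The plans improve faster than the phases grow. The losses therefore add up as geometric series, and no logarithm arises.

\begin{proposition}\label{prop:master}
Run the phases with any $\nu_0\in(0,n]$ and any integer quotas $b_m^{(k)}\ge0$ that are fixed at the start of phase $k$ and satisfy $|b_m^{(k)}-\nu_kx_m^{(k)}|<1$. Let $S=\sum_{k,m}\nu_kx_m^{(k)}$, and let $H$ be the total charge. Then
\[
J^D-\E[p_\infty S-H]\le C\Big(\sqrt n\sum_m(x_m^*)^{3/2}+\nu_0\|x^*\|^2+\frac M{\nu_0}\Big).
\]
\end{proposition}

\subsection{The Upper Bound}
The quotas of Step~\ref{step:round} add up to $\lceil S\rceil$, which lies between $S$ and $I$. The algorithm is therefore feasible on every sample path, and rounding loses no unit. This matters because $\Psi$ can be much smaller than the price of one unit.

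\begin{proposition}\label{prop:upper}
Under Assumption~\ref{asp}, Algorithm~\ref{alg} satisfies $J^D-J^\pi\le C\Psi$.
\end{proposition}

\subsection{The Lower Bound}
We group the types in pairs. In each pair, one type should receive slightly more than the rate $\rho$ and the other slightly less, and the firm does not know which is which. The two possible demand curves cross at the markdown $\rho$. To distinguish them the firm must move away from that markdown, which costs revenue. Exchanging the two types leaves the total sales and the shadow price unchanged, so the construction works whether or not the inventory binds.

\begin{proposition}\label{prop:lower}
Let $(p_\infty,M_1,M_2,M_3,M_4)=(2,3,5,1,3)$. For all $M\ge2$, $n>0$, integers $I\ge1$ and policies $\pi$, there are demand functions satisfying Assumption~\ref{asp} for which
\[
J^D-J^\pi\ge10^{-6}\,\Psi\qquad\text{and}\qquad J^D\le2Mn\rho.
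\]
\end{proposition}

Dividing Propositions~\ref{prop:upper} and~\ref{prop:lower} by $J^D$ gives the main result.

\begin{theorem}\label{thm:main}
Let $M\ge1$, $n>0$, let $I\ge1$ be an integer, and put $\rho=\min\{1,I/(Mn)\}$. Under Assumption~\ref{asp}, Algorithm~\ref{alg} satisfies
\[
R^\pi\le C\min\{\rho,\sqrt{\rho/n}\},
\]
where $C$ depends only on $p_\infty,M_1,\dots,M_4$. Conversely, for $M\ge2$ and the constants of Proposition~\ref{prop:lower}, every policy satisfies
\[
\sup_{d_1,\dots,d_M}R^\pi\ge\tfrac12\,10^{-6}\min\{\rho,\sqrt{\rho/n}\},
\]
where the supremum is over demand functions satisfying Assumption~\ref{asp}.
\end{theorem}

\section{Discussion}
\subsection{Multiple Resource Constraints}
Section~5.3 of \citet{CG} leaves open an algorithm and a regret analysis for several resources. Let $A\in\mathbb R_+^{L\times M}$ be a known matrix whose $m$th column lists the resources used by a sale to type $m$. Let $\mathbf I\in\mathbb R_+^L$ be the capacities. In \eqref{eq:fluid}, take $\X=\{x\in\mathbb R_+^M:nAx\le\mathbf I\}$.

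We change Algorithm~\ref{alg} in three places. We omit Step~\ref{step:pool}, set $\nu_0=1$, and round down separately for each type:
\[
b_m^{(k)}=\Big\lfloor\sum_{i=1}^{k}\nu_ix_m^{(i)}\Big\rfloor-\Big\lfloor\sum_{i=1}^{k-1}\nu_ix_m^{(i)}\Big\rfloor.
\]

\begin{theorem}\label{thm:network}
Under Assumption~\ref{asp}, for all $M$, $L$, $A$, $\mathbf I$ and $n\ge1$, the modified algorithm never exceeds a capacity, and
\[
J^D-J^\pi\le C\sum_{m=1}^M\Big(1+\sqrt n\,(x_m^*)^{3/2}\Big).
\]
The constant depends only on $p_\infty,M_1,\dots,M_4$. In particular, $J^D-J^\pi\le CM\sqrt n$.
\end{theorem}

A type that the fluid solution prices out contributes only a constant, although the firm is not told which types these are. The additive constant cannot be dropped. If $A$ is twice the identity and $\mathbf I=\mathbf 1$, no sale is possible, while $J^D\to Mp_\infty/2$ as $n\to\infty$.

\subsection{Demand That Does Not Vanish}\label{sec:jump}
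\citet{CG} also mention exponential demand, which is positive at every finite price. Closing a type is then a separate action. We can cover this case when the optimal prices lie below a known level, as in their Assumption~2, provided that this level is strictly inside the price domain.

\begin{theorem}\label{thm:jump}
Let Assumption~\ref{asp} hold without the condition $d_m(p_\infty)=0$, and let the firm close any type at any time. Suppose the fluid problem is solved by constant prices $p_m^*\le\overline p$, where $\overline p<p_\infty$ is known. Then, for every network and all $n\ge1$, a version of the algorithm satisfies $R^\pi\le C'n^{-1/2}$. The constant $C'$ depends only on $\overline p,p_\infty,M_1,\dots,M_4$.
\end{theorem}

\subsection{Scope of the Results}
The gain from scarcity in Theorem~\ref{thm:main} uses the known choke price. We do not determine the dependence on inventory when choke prices are unknown. The lower bound needs two types, and we do not claim it for $M=1$. Finally, the algorithm revises prices about once per sale, and continuously during a clearance. We leave open how few price changes suffice for the same rate.

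\appendix
\section{Table of Notations}
\begin{center}
\begin{tabular}{cl}
\toprule
Notation & Meaning\\
\midrule
$M$, $n$, $I$ & Number of types, market size of a type, inventory\\
$\rho$, $\Psi$ & $\min\{1,I/(Mn)\}$ and $M\min\{n\rho^2,\sqrt n\,\rho^{3/2}\}$\\
$q$, $\chi(q)$ & Markdown and charge per unit\\
$D_m$, $\varphi_m$, $h_m$ & Departure rate, its inverse, and charge per unit of time\\
$\X$, $x^*$, $z$ & Feasible rates, optimal rates, marginal revenues at $x^*$\\
$\kappa$, $\mu$, $\Lambda$, $\theta$ & Constants of Proposition~\ref{prop:structure}, and $\theta=\mu/\Lambda$\\
$\nu_k$, $x^{(k)}$, $b^{(k)}$, $\hat g^{(k)}$ & Length, plan, quotas and slope estimates of phase $k$\\
$S$, $H$ & Total planned sales and total charge\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Part 1 follows from the definition of $D_m$.

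For part 2, omit $m$ and let $y^\circ=d(0)$. We have $h''\in[M_3,M_4]$ below $y^\circ$ and $h''=2M_2$ above it. Since $h'=\varphi+y\varphi'$,
\[
p_\infty+y^\circ/M_2\le h'(y^\circ-)\le p_\infty+M_2y^\circ=h'(y^\circ).
\]
So $h'$ jumps upward at $y^\circ$ by at most $M_2y^\circ$. Next, $r'(x^*)\ge0$. This holds at $x^*=0$ because $r'(0)=p_\infty$. At $x^*>0$ it holds because lowering a coordinate preserves feasibility. As $r'(y^\circ)\le-y^\circ/M_2$, we obtain
\[
y^\circ-x^*\ge y^\circ/(M_2M_4)>0.
\]
For $y\ge y^\circ$, the jump is therefore at most $M_2^2M_4(y-x^*)$. Adding it to the contribution of $h''$ proves part 2.

The constraints $x_m\le d_m(0)$ have just been shown to be slack at $x^*$. Part 3 is then the first-order condition for \eqref{eq:fluid}.

For part 4, let $l$ minimize $x_l^*$, so that $x_l^*\le I/(Mn)$. If $x_m^*>0$, moving stock from $m$ to $l$ is feasible, and part 3 gives $h_m'(x_m^*)\le h_l'(x_l^*)$. Since $h_m'(0)=h_l'(0)=0$, it follows that $M_3x_m^*\le M_4I/(Mn)$. Together with $x_m^*\le M_1$, this gives $x_m^*\le C\rho$. Finally, the rates $x_m=\rho\min\{1,p_\infty/(2M_2)\}$ are feasible and have prices at least $p_\infty/2$. Hence $J^D\ge Mn\rho/C$.
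\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Let $W$ be the charge incurred so far plus $4\kappa j^2/u$. While $j\ge1$, units leave at rate at least $2j/u$. Each departure changes $W$ by at most
\[
\frac{2\kappa j}{u}-\frac{4\kappa(2j-1)}{u}\le-\frac{2\kappa j}{u}.
\]
Between departures, $W$ grows at rate $4\kappa j^2/u^2$. Its drift is therefore nonpositive. The rates are bounded as long as $u$ is bounded away from zero, so $\E W\le4\kappa j_0^2/u_0$ at every $u>0$.

Letting $u\downarrow0$ bounds the expected charge, by monotone convergence. It also gives $\E j^2\le uj_0^2/u_0\to0$, so all units leave almost surely.

In the pooled clearance the total departure rate is again at least $2j/u$. The same argument applies with $4\kappa j^2/(Mu)$ in the definition of $W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
The root $\varphi(y)$ lies in $[0,2\kappa x]$. Given the past, $Y_i$ is Poisson with mean $D(q_i)/x\le2\kappa^2$, so $\E(xY_i-y)^2\le Cx^2$. Also,
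\[
(q-\varphi(y))(D(q)-y)\ge(q-\varphi(y))^2/\kappa.
\]
Let $\alpha_i=\E(q_i-\varphi(y))^2$. Projection does not increase the distance to the root, so
\[
\alpha_{i+1}\le(1-2/i)\alpha_i+C_0x^2/i^2
\]
for a constant $C_0$, which we take to be at least $8\kappa^2$. Then $\alpha_i\le C_0x^2/i$ for $i=1,2$, since $\alpha_i\le4\kappa^2x^2$. If this bound holds for some $i\ge2$, then $\alpha_{i+1}\le C_0x^2(i-1)/i^2\le C_0x^2/(i+1)$. This proves the first claim.

For the second claim, write
\[
\sum_iY_i-\frac{Ny}x=\sum_i\Big(Y_i-\frac{D(q_i)}x\Big)+\sum_i\frac{D(q_i)-y}x.
\]
The first sum is a martingale with variance at most $2\kappa^2N$. By Minkowski's inequality, the second has $L^2$ norm at most $\sum_i\kappa\sqrt{\alpha_i}/x\le C\sqrt N$.

Finally, $\chi(q)D(q)$ is $4\kappa^2x$-Lipschitz on $[0,2\kappa x]$ and equals $h(y)$ at the root. Thus $\E[\chi(q_i)Y_i]\le h(y)/x+4\kappa^2\sqrt{\alpha_i}$. Summing over $i$ proves the third claim.
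\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sell}]
The routine stops at $b$ departures and otherwise ends with a clearance. By Lemma~\ref{lem:clear}, exactly $b$ units leave. We will use the bound
\begin{equation}\label{eq:slope}
0\le h'(y)\le2\kappa y,
\end{equation}
which holds because $\chi\circ\varphi$ is nondecreasing, $\kappa$-Lipschitz and zero at the origin.

\emph{The case $\beta<16$.} Here $b<17$, so the expected charge is at most $C/\nu$. Take $a=a(x)$ from Proposition~\ref{prop:structure} and $\xi=-h'(x)$. By \eqref{eq:slope}, $\nu\xi^2\le4\kappa^2\beta^2/\nu\le C/\nu$. Since $U(x)\ge0$, both claims follow.

\emph{The charge when $\beta\ge16$.} Now $\delta\le1/2$, $\beta/8\le N\le\beta/3$ and $\sqrt\beta\le\beta-3N<\sqrt\beta+3$. Couple the routine with a copy in which the three searches ignore the quota. The two agree until the quota is exhausted. Charges are nonnegative, so the searches cost no more than they do in the copy. By Lemma~\ref{lem:search} and $0\le h\le U$, their expected charge is at most
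\[
\frac Nx\big(U(y^-)+U(y^+)+U(x)\big)+Cx\sqrt\beta
=\frac Nx\big(3U(x)+\Lambda\delta^2x^2\big)+Cx\sqrt\beta
\le\nu U(x)+Cx\sqrt\beta.
\]
Let $Z$ be the number of departures in the three searches of the copy. The targets add up to $3x$, so Lemma~\ref{lem:search} gives $\E(Z-3N)^2\le C\beta$. Since $|b-3N|\le\sqrt\beta+4$, we also have $\E(b-Z)^2\le C\beta$. The clearance starts with $(b-Z)^+$ units and time at least $\sqrt\beta/x$. By Lemma~\ref{lem:clear}, its expected charge is at most $Cx\sqrt\beta$. As $x\sqrt\beta=\sqrt\nu\,x^{3/2}$, the bound on the charge follows.

\emph{The slope when $\beta\ge16$.} Let $G=(h(y^+)-h(y^-))/(2\delta x)$. This is the average of $h'$ over $[y^-,y^+]$, so $0\le G\le2\kappa x$ by \eqref{eq:slope}. Let $a\in[\mu,\Lambda]$ be the average of $a(y)$ over the same interval. Then
\[
|G-h'(x^*)-a(x-x^*)|\le\Lambda\delta x.
\]
Let $F$ be the event that the quota is exhausted during the first two searches. We have $b-2N\ge\beta/3$. Lemma~\ref{lem:search}, applied to the copy, and Markov's inequality give $\PR(F)\le C/\beta$. On $F$ we have $|\hat g-G|\le2\kappa x$. Outside $F$, the outputs $\hat q^\pm$ equal those of the copy, and
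\[
|\hat g-G|\le\frac3{4\delta}\big(|\hat q^+-\varphi(y^+)|+|\hat q^--\varphi(y^-)|\big).
\]
Therefore
\[
\E\xi^2\le Cx^2\Big(\delta^2+\frac1\beta+\frac1{\delta^2\beta}\Big)\le\frac{Cx^2}{\sqrt\beta},
\]
and $\nu x^2/\sqrt\beta=\sqrt\nu\,x^{3/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $\Delta^{(k)}=x^{(k)}-x^*$. By Lemma~\ref{lem:sell}, the point that is projected to obtain $x^{(k+1)}$ is $x^*+v+z/\Lambda$, where
\[
v_m=(1-a_m/\Lambda)\Delta_m^{(k)}-\xi_m^{(k)}/\Lambda,\qquad a_m\in[\mu,\Lambda].
\]
Since $x^*\in\X$, the projection satisfies $\langle v+z/\Lambda-\Delta^{(k+1)},\Delta^{(k+1)}\rangle\ge0$. Hence
\[
V_{k+1}\le2\langle v,\Delta^{(k+1)}\rangle-\|\Delta^{(k+1)}\|^2\le\|v\|^2.
\]
Moreover, $\|v\|\le(1-\theta)\|\Delta^{(k)}\|+\|\xi^{(k)}\|/\Lambda$. Convexity of the square gives
\[
\|v\|^2\le(1-\theta)\|\Delta^{(k)}\|^2+\|\xi^{(k)}\|^2/(\theta\Lambda^2).
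\]
The recursion follows from $\|\Delta^{(k)}\|^2\le V_k$. The plan $x^{(1)}$ results from the same step, taken at $x^{(0)}=0$ with the exact slopes $h_m'(0)=0$. Thus $V_1\le\|x^*\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Put $w_k=\nu_k\E V_k$ and $B_k=\sqrt{\nu_k}\sum_m(x_m^*)^{3/2}+M/\nu_k$. For $\epsilon\in(0,1]$ and any real $\Delta$,
\[
\sqrt\nu\,|\Delta|^{3/2}=(\epsilon\nu\Delta^2)^{3/4}(\epsilon^{-3}/\nu)^{1/4}\le\epsilon\nu\Delta^2+\epsilon^{-3}/\nu.
\]
Since $x^{3/2}\le2(x^*)^{3/2}+2|x-x^*|^{3/2}$, we obtain
\begin{equation}\label{eq:absorb}
\sum_m\E\,e(\nu_k,x_m^{(k)})\le2\epsilon w_k+3\epsilon^{-3}B_k.
\end{equation}
Apply Lemma~\ref{lem:sell} conditionally on the history at the start of phase $k$, and insert \eqref{eq:absorb} into Lemma~\ref{lem:step}. For a sufficiently small constant $\epsilon$ and $k<K$, this gives
\[
w_{k+1}\le\gamma(1-\theta/2)w_k+CB_k\le(1-\theta/4)w_k+CB_k.
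\]
In particular, all the $w_k$ are finite, and
\begin{equation}\label{eq:sum}
\sum_{k=1}^Kw_k\le C\Big(\nu_1\|x^*\|^2+\sum_{k=1}^KB_k\Big).
\end{equation}
The definitions of $U_m$, $z$ and $V_k$ give the identity
\[
\sum_m\big(p_\infty x_m^{(k)}-U_m(x_m^{(k)})\big)=\frac{J^D}n-\frac\Lambda2V_k.
\]
Multiply it by $\nu_k$, sum over $k$, and use the bound on the charge in Lemma~\ref{lem:sell}. With \eqref{eq:absorb} for $\epsilon=1$,
\[
J^D-\E[p_\infty S-H]\le\frac\Lambda2\sum_kw_k+C\sum_{k,m}\E\,e(\nu_k,x_m^{(k)})\le C\sum_k(w_k+B_k).
\]
The claim now follows from \eqref{eq:sum} and \eqref{eq:phases}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Suppose first that $n\rho<1$, so that $\Psi=Mn\rho^2$. If $\rho=1$, then $J^D-J^\pi\le J^D\le p_\infty M_1\Psi$. If $\rho<1$, then $I=Mn\rho$, and Lemma~\ref{lem:clear} gives
\[
J^\pi\ge p_\infty I-\frac{4\kappa I^2}{Mn}\ge J^D-4\kappa\Psi.
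\]

Now let $n\rho\ge1$. Every plan lies in $\X$, so $S\le I$. Exactly $\lceil S\rceil\le I$ units leave, and the revenue is at least $p_\infty S-H$. Proposition~\ref{prop:master}, with $\nu_0=1/\rho$ and $x_m^*\le C\rho$, yields
\[
J^D-J^\pi\le CM\big(\sqrt n\,\rho^{3/2}+\rho\big)\le CM\sqrt n\,\rho^{3/2}=C\Psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In this proof time runs over $[0,1]$, and $Q_m(t)\in[0,2]$ is the markdown that the policy gives to type $m$.

\emph{Step 1: the demand curves.} For $u\ge0$ let
\[
B(u)=u-1+\big((1-2u)^+\big)^3(1+5u).
\]
This function is twice continuously differentiable, with $B(0)=B'(0)=0$ and $B(u)=u-1$ for $u\ge1/2$. On $[0,1/2]$ we have $B''(u)=(1-2u)(240u-36)$. Hence $|B''|\le36$ and $|B(u)|\le18u^2$. Treating $u\le1/2$ and $u\ge1/2$ separately gives
\begin{equation}\label{eq:B}
B(u)^2/u^3\le648(u-1)^2\qquad(u>0).
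\end{equation}

Let $\eta=\min\{1,(n\rho)^{-1/4}\}/72$. For $s\in\{-1,0,1\}$ define, on all of $[0,\infty)$,
\[
h_s(y)=y^2-s\eta\rho^2B(y/\rho),\qquad \varphi_s(y)=\int_0^1h_s'(vy)\,dv,\qquad D_s=\varphi_s^{-1}.
\]
Then $h_s(y)=y\varphi_s(y)$, $h_s''\in[3/2,5/2]$ and $\varphi_s(0)=0$. Also, $\varphi_s'(y)=\int_0^1vh_s''(vy)\,dv\in[3/4,5/4]$. The demand function $d_s(p)=D_s(2-p)$ on $[0,2]$ is at most $8/3$ and has revenue rate $r_s(y)=2y-h_s(y)$. It therefore satisfies Assumption~\ref{asp} with the stated constants. Note that $\varphi_s(\rho)=\rho$ for every $s$.

For $\omega\in\{-1,1\}^{\lfloor M/2\rfloor}$, give type $2i-1$ the sign $\omega_i$ and type $2i$ the sign $-\omega_i$. If $M$ is odd, give the last type the sign $0$. Write $s_m$ for the sign of type $m$.

\emph{Step 2: the loss.} Let $z^*=2-2\rho\ge0$. The function $r_{s_m}(y)-z^*y=2\rho y-h_{s_m}(y)$ is maximized at $x_m^*=\rho(1+s_m\eta/2)$. The corresponding markdown $q_m^*=\varphi_{s_m}(x_m^*)$ lies in $[0,2]$. For $s_m\ne0$ it satisfies
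\begin{equation}\label{eq:sep}
\tfrac38\eta\rho\le s_m(q_m^*-\rho)\le\tfrac58\eta\rho.
\end{equation}
We have $n\sum_mx_m^*=Mn\rho\le I$, with equality if $z^*>0$. So $x^*$ solves \eqref{eq:fluid}, $J^D\le2Mn\rho$, and
\[
J^D=z^*I+n\sum_m\big(r_{s_m}(x_m^*)-z^*x_m^*\big).
\]
The expected sales of a policy are at most $I$. With $\lambda_m(t)=D_{s_m}(Q_m(t))$, this gives
\[
J^\pi\le z^*I+n\sum_m\E_\omega\int_0^1\big(r_{s_m}(\lambda_m(t))-z^*\lambda_m(t)\big)dt.
\]
Subtract, and use $h_s''\ge3/2$ and $D_s'\ge4/5$. We obtain
\begin{equation}\label{eq:loss}
J^D-J^\pi\ge\frac{12}{25}\,n\sum_i\Gamma_i(\omega),\qquad
\Gamma_i(\omega)=\sum_{m=2i-1}^{2i}\E_\omega\int_0^1(Q_m(t)-q_m^*)^2dt.
\end{equation}

\emph{Step 3: the information.} Fix $s=\pm1$ and $q>0$, and put $y=D_{-s}(q)$ and $u=y/\rho$. Then
\[
|D_s(q)-y|\le\tfrac43|\varphi_{-s}(y)-\varphi_s(y)|=\tfrac83\eta\rho\,\frac{|B(u)|}u,\qquad
|u-1|\le\frac{4|q-\rho|}{3\rho}.
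\]
Together with \eqref{eq:B}, these bounds give
\begin{equation}\label{eq:chi}
\frac{(D_s(q)-D_{-s}(q))^2}{D_{-s}(q)}\le2^{13}\,\frac{\eta^2(q-\rho)^2}\rho.
\end{equation}

Let $\omega'$ be $\omega$ with its $i$th sign reversed. Let $\PR_\omega$ and $\PR_{\omega'}$ be the joint laws of the sales and the policy's randomness. Along any history the two sets of intensities, $n\lambda_m$ and $n\lambda_m'$, are bounded, vanish together and have bounded ratios. The likelihood formula for counting processes \citep[Chapter~VI]{Bre} gives
\[
\mathrm{KL}(\PR_\omega\|\PR_{\omega'})=n\sum_m\E_\omega\int_0^1\Big(\lambda_m\log\frac{\lambda_m}{\lambda_m'}-\lambda_m+\lambda_m'\Big)dt.
\]
The integrand is zero outside the $i$th pair and whenever $Q_m=0$. Otherwise it is at most $(\lambda_m-\lambda_m')^2/\lambda_m'$. By \eqref{eq:chi} and \eqref{eq:sep},
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PR_\omega\|\PR_{\omega'})\le\frac{2^{13}n\eta^2}\rho\big(2\Gamma_i(\omega)+2\eta^2\rho^2\big).
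\end{equation}

\emph{Step 4: the test.} We claim that
\begin{equation}\label{eq:pair}
\Gamma_i(\omega)+\Gamma_i(\omega')\ge\tfrac9{128}\eta^2\rho^2.
\end{equation}
This is clear if $\Gamma_i(\omega)>\eta^2\rho^2$. Otherwise \eqref{eq:KL} is at most $2^{15}n\rho\eta^4\le2^{15}/72^4<1/2$. By Pinsker's inequality, the total variation distance between the two laws is then at most $1/2$. Let
\[
F=\Big\{\omega_i\int_0^1(Q_{2i-1}(t)-\rho)\,dt\le0\Big\}.
\]
By \eqref{eq:sep} and Jensen's inequality, $\int_0^1(Q_{2i-1}-q_{2i-1}^*)^2dt\ge\frac9{64}\eta^2\rho^2$ on $F$ in the instance $\omega$. The same holds on $F^c$ in the instance $\omega'$. Since $\PR_\omega(F)+\PR_{\omega'}(F^c)\ge1/2$, the claim follows.

Now average \eqref{eq:loss} over $\omega$, and use \eqref{eq:pair} and $\lfloor M/2\rfloor\ge M/3$. Some instance satisfies
\[
J^D-J^\pi\ge\frac{12}{25}\cdot\frac M3\cdot\frac9{256}\,n\eta^2\rho^2=\frac{9\,\Psi}{1600\cdot72^2}\ge10^{-6}\,\Psi.\qedhere
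\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
The new set $\X$ is closed and convex, and lowering a positive coordinate preserves feasibility. The proof of parts 1--3 of Proposition~\ref{prop:structure} used nothing else about $\X$. The quotas satisfy the conditions of Proposition~\ref{prop:master}.

The quotas of type $m$ add up to $\lfloor\sum_k\nu_kx_m^{(k)}\rfloor$. Total consumption is therefore at most $\sum_k\nu_kAx^{(k)}\le\mathbf I$, and no capacity ever blocks a sale within a quota. The revenue is at least $p_\infty(S-M)-H$. Apply Proposition~\ref{prop:master} with $\nu_0=1$, and use $x_m^*\le M_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Let $\epsilon=(p_\infty-\overline p)/2$ and $p^\sharp=\overline p+\epsilon$. We run the algorithm of Theorem~\ref{thm:network} with $p^\sharp$ in place of $p_\infty$, the charge $\chi(q)=(q-1)^+$, and the following meaning of the control $q$. Omit the index $m$, and put $y_0=d(p^\sharp)\in[\epsilon/M_2,M_1]$.

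For $q\ge1$, apply the markdown $q-1$ to $p^\sharp$, with write-offs as before once the price reaches zero. For $q<1$, define $D(q)=qy_0$. A search implements such a $q$ by quoting $p^\sharp$ for a fraction $q$ of the slot and closing the type for the rest. The count in the slot is Poisson with mean $D(q)/x$, as Lemma~\ref{lem:search} requires. A clearance simply quotes $p^\sharp$ when $q<1$. This raises the rate and leaves the charge at zero, so the proof of Lemma~\ref{lem:clear} is unaffected. Every unit earns at least $p^\sharp-\chi(q)$.

It remains to check parts 1--3 of Proposition~\ref{prop:structure}. Part 1 holds with $\kappa=\max\{M_1,M_2,M_2/\epsilon\}$. On $[y_0,d(0)]$ we have $h(y)=p^\sharp y-r(y)$, and $x^*\ge y_0+\epsilon/M_2$. The earlier proof therefore gives $r'(x^*)\ge0$, part 3, and part 2 for $y\ge y_0$. For $y<y_0$ we have
\[
h'(y)=0,\qquad \epsilon\le p^\sharp-p^*\le h'(x^*)\le p^\sharp,\qquad \epsilon/M_2\le x^*-y\le M_1.
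\]
So part 2 holds for all $y$ once $\mu$ is replaced by $\min\{\mu,\epsilon/M_1\}$ and $\Lambda$ by $\max\{\Lambda,p^\sharp M_2/\epsilon\}$. The firm knows all these constants.

The proof of Theorem~\ref{thm:network} now gives $J^D-J^\pi\le C'M\sqrt n$. Finally, $r_m'(x_m^*)\ge0$ implies $p_m^*\ge x_m^*/M_2$. Hence $J^D\ge Mn\epsilon^2/M_2^3$, and the bound on $R^\pi$ follows.
\end{proof}

\end{document}
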